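\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\YY}{{\cal Y}}
\newcommand{\indic}{{\bf 1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\begin{document}

\title{Beyond McDiarmid's inequality for the chromatic number: the upper bound in the Zigzag Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
McDiarmid's inequality bounds the fluctuations of the chromatic number of $G(n,1/2)$ by $\sqrt n$. We improve this to $n^{\max(\theta,1-\theta)/2+o(1)}$, where $\theta=\theta(n)\in[0,1)$ is explicit. The exponent oscillates between $1/4$ and $1/2$. This proves the upper bound in the Zigzag Conjecture of Bollob\'as, Heckel, Morris, Panagiotou, Riordan and Smith. The proof uses an inequality for functions whose influential entries, with high probability, change almost completely under a small amount of noise.
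\end{abstract}

\section{Introduction}

Let $G=G(n,1/2)$ be the uniformly random graph on $n$ vertices and $\chi=\chi(G)$ its chromatic number. The usual way to bound the fluctuations of $\chi$ is the following inequality.

\begin{proposition}[\cite{mcdiarmid}]\label{prop:mcd}
Let $X=(X_1,\dots,X_n)$ have independent entries, and assume that changing the $i$-th entry changes $f$ by at most $c_i$. Then for $s\ge0$:
$$\PP[\,|f(X)-\EE f(X)|\ge s]\le2\exp\left(-\frac{2s^2}{\sum_ic_i^2}\right).$$
\end{proposition}

\begin{example}\label{ex:ss}
Let $X_i$ record the edges from vertex $i$ to vertices $1,\dots,i-1$. For $f=\chi$ one may take $c_i=1$, so the fluctuations of $\chi$ are $O(\sqrt n)$. This is the theorem of Shamir and Spencer \cite{shamir}.
\end{example}

We show that for most $n$ this bound is too large by a power of $n$. The gain comes from tracking \emph{which} entries matter. For $f:\{0,1\}^m\to\RR$, let $D_if(x)$ be the value of $f$ with $x_i$ set to $1$, minus its value with $x_i$ set to $0$.

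\begin{definition}[certificates]
Sets $C(x)\subset\{1,\dots,m\}$, indexed by $x\in\{0,1\}^m$, are certificates for $f$ if $0\le D_if(x)\le\indic\{i\in C(x)\}$ whenever $x_i=0$.
\end{definition}

\begin{example}\label{ex:cert}
Fix an optimal colouring of each graph $G$, and let $C(G)$ be the set of pairs of vertices with the same colour. Adding an edge raises $\chi$ by at most $1$, and leaves it unchanged if the edge is not in $C(G)$. So these sets are certificates for $\chi$.
\end{example}

These certificates have about $n\log n$ elements, so their size alone gives no improvement. However, we will see that once a small fraction of the pairs is resampled, the old and new certificates are nearly disjoint with high probability. How small a fraction depends on $n$ through
$$\alpha_0=2\log_2n-2\log_2\log_2n+2\log_2(e/2)+1,\qquad\theta=\alpha_0-\lfloor\alpha_0\rfloor.$$
The expected number of independent sets of size $\lfloor\alpha_0\rfloor$ is $n^{\theta+o(1)}$. Our main result, Theorem~\ref{thm:main}, is that the variance of $\chi$ is at most $n^{\max(\theta,1-\theta)+o(1)}$.

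\section{Related work}

Versions of McDiarmid's inequality in which the differences are only controlled with high probability were given in \cite{kutin,warnke} and by Combes \cite{combes}, whose note is our starting point. It treats functions that are Lipschitz on a likely set, at the price of an additive term in the tail bound, and recalls the chromatic number as a basic use of the original inequality. Proposition~\ref{prop:overlap} below has a similar additive term, but the quantity controlled on the likely set is an overlap. It combines the covariance representation method of \cite{bgh} with Chatterjee's principle that sensitivity of an optimizer to noise implies small variance \cite{chatterjee}.

Bollob\'as \cite{bollobas} proved that $\chi\sim n/(2\log_2n)$, and Heckel \cite{heckel18} located $\chi$ up to $o(n/\log^2n)$. The best previous upper bound on the fluctuations that we know of is $O(\sqrt n/\log n)$, due to Alon (see \cite{scott}). Heckel \cite{heckel21} proved the first polynomial lower bound. Heckel and Riordan \cite{hr} showed that the fluctuations are $n^{1/2-o(1)}$ for infinitely many $n$, so any gain in the exponent has to depend on $n$. Their paper states the Zigzag Conjecture of Bollob\'as, Heckel, Morris, Panagiotou, Riordan and Smith: the fluctuations have order $n^{\max(\theta,1-\theta)/2+o(1)}$. The two exponents are the predicted effects of the numbers of independent sets of sizes $\lfloor\alpha_0\rfloor$ and $\lfloor\alpha_0\rfloor-1$.

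Our moment computations are closest to those of Heckel and Panagiotou \cite{hp}, who prove sharp results for colourings with restricted class sizes. The optimization over profiles and the role of partial profiles come from \cite{ps,hp}. The second moment analysis in \cite{hp} requires that partial colourings be plentiful in expectation, which fails for the optimal profile when $\theta$ is small. We cover this range with a constraint and a truncation. We also use three known ideas: combining a weak second moment bound with concentration \cite{frieze}, planting \cite{aco}, and forbidden overlaps between solutions of correlated instances \cite{gs}.

\section{An Overlap Inequality}
\subsection{Statement}

Let $X$ be uniform on $\{0,1\}^m$, and obtain $X^t$ by resampling each entry independently with probability $t$. Given certificates, define their mean overlap
$$\Gamma(x)=\int_0^1\EE\big[\,|C(X)\cap C(X^t)|\ \big|\ X=x\big]\,dt.$$

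\begin{proposition}\label{prop:overlap}
Consider $f$ with certificates $C$, a number $V>0$, and $p=\EE(\Gamma(X)-V)_+$. Then $\Var f(X)\le V+p$, and for all integers $s\ge0$:
$$\PP[\,|f(X)-\EE f(X)|\ge s+1]\le2p+2\exp\left(-\frac{s^2}{2(V+s)}\right).$$
\end{proposition}

If $\Gamma\le V$ on a set $\YY$, then $p\le m\PP[X\notin\YY]$. So the overlap only needs to be small with high probability.

\subsection{Proof}

For any functions $f,g$ we have
$$\Cov(f(X),g(X))=\frac14\int_0^1\sum_i\EE[D_if(X^t)D_ig(X)]\,dt,$$
as one checks on the Walsh basis. The product in the expectation is independent of $(X_i,X_i^t)$, and $\PP[X_i=X_i^t=0]\ge1/4$. Put $F=f(X)-\EE f(X)$ and $g(X)=\psi(F)$, with $\psi$ nondecreasing. The definition of certificates then gives
$$\EE[F\psi(F)]\le\EE\big[\Gamma(X)(\psi(F+1)-\psi(F))\big].$$
Taking $\psi(x)=x$ bounds the variance. Taking the indicators of $[s,\infty)$ and $(-s,\infty)$ gives
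\begin{align*}
s\PP[F\ge s]&\le V\PP[s-1\le F<s]+p,\\
s\PP[F\le-s]&\le V\PP[-s-1<F\le-s]+p.
\end{align*}
Hence both $u_s=\PP[F\ge s]$ and $u_s=\PP[F\le-s-1]$ satisfy $u_s-p\le\frac V{V+s}(u_{s-1}-p)$ for $s\ge1$. The result follows from $\prod_{i=1}^s\frac V{V+i}\le e^{-s^2/(2(V+s))}$.

\section{The Chromatic Number}
\subsection{Statement}

\begin{theorem}\label{thm:main}
Let $\Delta=n^{\max(\theta,1-\theta)}$. For every $\epsilon>0$ and all large enough $n$ we have $\Var\chi\le\Delta n^\epsilon$, and for all $0\le s\le\Delta$:
$$\PP[\,|\chi-\EE\chi|\ge s]\le3\exp\left(-\frac{s^2}{\Delta n^\epsilon}\right).$$
In particular, with high probability $\chi$ lies in a deterministic interval of length $n^{\max(\theta,1-\theta)/2+o(1)}$.
\end{theorem}

We make three comments.
\begin{itemize}
\item[(i)] The sequence $\theta(n)$ is equidistributed with respect to logarithmic density. So the length is at most $n^{1/2-\delta+o(1)}$ outside a set of $n$ of logarithmic density $4\delta$, and at most $n^{1/4+o(1)}$ for infinitely many $n$.
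\item[(ii)] The exponent is sharp when $1/2\le\theta\le1-\delta$, in the following sense. By \cite{hr}, for each such $n$ there is $n'\sim n$ for which the fluctuations are at least $n^{\theta/2-o(1)}$. We do not prove the lower bound in the Zigzag Conjecture.
\item[(iii)] For $\theta$ bounded away from $0$ and $1$, the proof also shows that $|\chi-\kappa|\le\Delta n^\epsilon$ with high probability, where $\kappa$ is the constrained first moment threshold defined below.
\end{itemize}

The proof shows that a bound $\chi\le\kappa+L$ forces an overlap $V\approx L$, and that Proposition~\ref{prop:overlap} then improves $L$ to about $\sqrt{\Delta L}$. Iterating brings $L$ and $V$ down to about $\Delta$.

It suffices to argue along subsequences, so assume that $\theta(n)$ converges. If the limit is $0$ or $1$, the theorem follows from Example~\ref{ex:ss}. From now on $\theta\in(0,1)$ denotes the limit, which changes $\Delta$ only by a factor $n^{o(1)}$. Fix $\epsilon>0$ with $\Delta n^{20\epsilon}\le n$. We prove the theorem with $10\epsilon$ in place of $\epsilon$. Logarithms are natural and $n$ is large.

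\subsection{Proof: the profile of an optimal colouring}

Put
$$a=\lfloor\alpha_0\rfloor-1,\qquad\gamma=2/\log2=2.885\ldots,\qquad D=\lceil\log^{2/3}n\rceil,$$
so that $a\sim\gamma\log n$, $2^a=n^{2+o(1)}$ and $(a+1)^D=n^{o(1)}$. A set of $a-d$ vertices has \emph{level} $d$. Sets of level $0$ are called \emph{top} sets. Define
$$\nu_d=n^{a-d}\,2^{-\binom{a-d}2}/(a-d)!.$$
Stirling's formula gives $\nu_{-1}=n^{\theta+o(1)}$, and $\nu_{d+1}/\nu_d=(a-d)2^{a-d-1}/n$. Hence, uniformly,
\begin{equation}\label{eq:nu}
\log\nu_d=(1+o(1))(1+\theta+d)\log n\qquad(0\le d\le D),
\end{equation}
and the upper bound in (\ref{eq:nu}) holds for all $0\le d<a$.

A \emph{packing} is a family of disjoint nonempty sets of at most $a$ vertices, called classes. It is \emph{proper} if its classes are independent sets. Its \emph{profile} $k=(k_d)_{0\le d<a}$ counts the classes of each level. Write $|k|=\sum k_d$ and $v(k)=\sum(a-d)k_d$. The expected number of proper packings with profile $k$ inside a given set of $N$ vertices is
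$$Z_N(k)=\frac{(N)_{v(k)}}{n^{v(k)}}\prod_d\frac{\nu_d^{k_d}}{k_d!},$$
where $(N)_v$ is the falling factorial. For $l\le k$ this gives
\begin{equation}\label{eq:split}
Z_{n-v(l)}(k-l)=\frac{Z_n(k)}{Z_n(l)}\prod_d\binom{k_d}{l_d}.
\end{equation}
Note that $\log((n)_v/n^v)=-nh(v/n)+O(\log n)$, where
$$h(x)=-\int_0^x\log(1-y)\,dy=x+(1-x)\log(1-x).$$

Let $z_i$ be the expected number of proper packings consisting of $i$ top sets, and let $k^*$ be the largest $i$ with $z_i\ge1$. For $i=xn/a$ we have $\log z_i=n(\theta x/\gamma-h(x))+o(n)$. Therefore $ak^*/n\to x^*$, the unique root in $(0,1)$ of $\theta x=\gamma h(x)$. The ratio $z_{i+1}/z_i=(n-ai)_an^{-a}\nu_0/(i+1)$ decreases in $i$, and
\begin{equation}\label{eq:omega}
z_{i+1}/z_i=n^{-\omega+o(1)}\ \text{ for }i\sim k^*,\qquad\omega=-\theta-\gamma\log(1-x^*).
\end{equation}
Convexity of $-\log(1-y)$ gives $h(x)\le-\frac x2\log(1-x)$, so $\omega\ge\theta$.

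We now maximize
$$\Phi(k)=-n+\sum_dk_d\log(e\nu_d/k_d)$$
over real $k\ge0$ with $|k|=\kappa$, $v(k)=n$ and $k_0\le k^*$. The mean level is $\bar d=a-n/\kappa$. For $\bar d\in[3/2,3]$, the maximum is continuous in $\kappa$ by concavity, and it equals $n((\theta+\bar d)/\gamma-1)+o(n)$. Indeed, the upper bound follows from (\ref{eq:nu}) and $\sum k_d\log(\kappa/k_d)\le\kappa\log a$, and the lower bound from using levels $1$ and $3$ only. So the maximum changes sign in this range. We fix $\kappa$ to be its smallest zero there, and let $\hat k$ be the maximizer. Then $\kappa\sim n/a$ and $\bar d\to\gamma-\theta$. Define
$$I(k)=\sum_d\big(k_d\log(k_d/\hat k_d)-k_d+\hat k_d\big).$$
The $d$-th term is nonnegative, and is at least $k_d-2\hat k_d$.

\begin{lemma}\label{lem:opt}
There are $A\sim a\log n$ and $0\le\beta=O(1)$, with $\beta(\hat k_0-k^*)=0$, such that every profile satisfies
\begin{equation}\label{eq:master}
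\log Z_n(k)=-I(k)+A(|k|-\kappa)+\beta(k_0-k^*)+O\big((n-v(k)+a)\log n\big).
\end{equation}
Also $\hat k_d\le\kappa2^{O(d)-d^2/2}$. Along a subsequence, $\hat k_d/\kappa\to\zeta_d>0$, where $\zeta$ is a probability distribution with mean $\gamma-\theta$, $\zeta_0\le x^*$ and $\zeta_d\zeta_{d+2}\le\zeta_{d+1}^2/2$.
\end{lemma}

\begin{proof}
Some feasible point has all entries positive, and $\Phi$ has infinite slope at $k_d=0$. So all $\hat k_d$ are positive, and there are Lagrange multipliers with
$$\log(\nu_d/\hat k_d)=A-B(a-d)+\beta\indic\{d=0\},\qquad\beta\ge0,\qquad\beta(\hat k_0-k^*)=0.$$
The ratios $r_d=\hat k_{d+1}/\hat k_d$ therefore satisfy
$$\frac{r_{d+1}}{r_d}=\frac{a-d-1}{2(a-d)}\,e^{-\beta\indic\{d=0\}}\le\frac12.$$
If $r_1\to\infty$ along a subsequence then $\bar d\to\infty$, and if $r_1\to0$ then $\bar d\le1+o(1)$. Hence $\log r_1=O(1)$. If $\beta>0$ then $\hat k_0=k^*\sim x^*\kappa$, so $r_0=O(1)$. Thus $\beta$ and $\log r_0$ are bounded in all cases. This gives the bound on $\hat k_d$ and the claims on $\zeta$. The equations for $d=1,2$ give $B\sim\log n$ and $A\sim a\log n$. Since $\Phi(\hat k)=0$,
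$$\Phi(k)=-I(k)+A(|k|-\kappa)+B(n-v(k))+\beta(k_0-k^*),$$
and (\ref{eq:master}) follows from Stirling's formula.
\end{proof}

We pass to this subsequence, and call the situation \emph{tight} if $\zeta_0=x^*$. The next lemma controls the expected number of partial colourings.

\begin{lemma}\label{lem:partial}
Let $0\le\lambda_d\le\zeta_d$, with $x=\sum\lambda_d\in(0,1)$. Then
$$\phi(\lambda):=\sum_d(\theta+d)\lambda_d-\gamma h(x)>0,$$
unless the situation is tight and $\lambda=(\zeta_0,0,0,\dots)$. In the tight situation, $\theta\le\omega\le1-\theta$.
\end{lemma}

\begin{proof}
For given $x$, the unique minimizer of $\phi$ fills the levels in increasing order. Call the minimum $\varphi(x)$. It is strictly concave between consecutive points $x_i=\zeta_0+\dots+\zeta_i$, where $x_{-1}=0$. Also $\varphi(0)=0$ and $\varphi(x_0)\ge0$, with equality exactly in the tight situation. So for the first claim we need $\varphi(x_i)>0$ for $i\ge1$.

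Let $\xi$ have law $\zeta$, and put $y_i=1-x_i$ and $e_i=\EE[\xi-i\mid\xi>i]$. Since $\EE\xi=\gamma-\theta$,
$$\psi_i:=\varphi(x_i)/y_i=\EE\xi-\EE[\xi\mid\xi>i]-\gamma\log y_i,$$
and consequently, for $i\ge0$,
$$\psi_i-\psi_{i-1}=\gamma\log\frac{y_{i-1}}{y_i}-\frac{\zeta_ie_i}{y_{i-1}}>\frac{\zeta_i}{y_{i-1}}(\gamma-e_i).$$
If $\zeta_{i+2}\le\zeta_{i+1}$, then comparison of successive ratios with the weights $1,1,\frac12,\frac14,\dots$ on $1,2,3,4,\dots$ gives $e_i\le7/3<\gamma$. Otherwise $y_i\ge2\zeta_{i+1}$ and $x_i\le\zeta_{i+1}(\frac12+\frac18+\frac1{32}+\cdots)\le y_i/3$. In that case $y_i\ge3/4$, and for $i\ge1$ we get $e_i\le\frac43\gamma-1<\gamma$. Hence $0\le\psi_0<\psi_1<\cdots$, as required.

In the tight situation $\psi_0=\psi_{-1}=0$, so $e_0>\gamma$. The second alternative then holds for $i=0$, and $\theta+\omega=-\gamma\log y_0\le\gamma\log(4/3)<1$.
\end{proof}

\begin{definition}[regular packing]
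For $\Delta n^\epsilon\le g\le n^{1-\epsilon}$, a packing with profile $k$ is $g$-regular if its classes have level at most $D$ and
$$v(k)\ge n-g,\qquad\big||k|-\kappa\big|\le g,\qquad k_0\le k^*+g,\qquad I(k)\le g.$$
\end{definition}

By Lemma~\ref{lem:opt}, such profiles satisfy
\begin{equation}\label{eq:reg}
\log Z_n(k)\le O(g\log^2n),\qquad k_d/\kappa\to\zeta_d,\qquad\sum_de^dk_d=O(\kappa).
\end{equation}
These three properties persist if at most $g$ classes are deleted.

\begin{lemma}\label{lem:regular}
Let $\Delta n^\epsilon\le L\le n^{1-2\epsilon}$ and $g=L\log^6n$. With probability at least $1-e^{-L}$, every proper colouring of $G$ with at most $\kappa+L$ colours consists of a $g$-regular packing together with classes containing at most $g$ pairs in total.
\end{lemma}

\begin{proof}
Give an independent set of size $u>a$ the weight $\exp(\binom u2/a^2)$, and multiply weights over disjoint sets. The expected total weight of all families of disjoint such sets is at most
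$$\exp\Big(\sum_{u>a}\binom nu(e^{1/a^2}/2)^{\binom u2}\Big)=\exp(n^{\theta+o(1)}),$$
because successive terms have ratio at most $n^{-1+o(1)}$. By this bound, (\ref{eq:omega}), and the fact that there are at most $(n+1)^a$ profiles, each of the following fails with probability at most $e^{-2L}$:
\begin{itemize}
\item any disjoint independent sets of size above $a$ contain at most $3La^2$ pairs in total;
\item every proper packing has $k_0\le k^*+3L$;
\item every proper packing has $Z_n(k)\ge e^{-3L}$.
\end{itemize}
Assume all three, and remove the classes of size above $a$ from the colouring. Then (\ref{eq:master}) shows that $I(k)$ and $||k|-\kappa|$ are $O(L\log^3n)$. Since $\sum_{d>D}\hat k_d=o(1)$, at most $I(k)+1$ classes have level above $D$. Removing these too leaves a $g$-regular packing, and $O(L\log^5n)$ pairs have been removed.
\end{proof}

\subsection{Proof: forbidden overlaps}

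Fix a $g$-regular packing $\sigma$. Let $G_\sigma$ be $G$ with all edges inside classes of $\sigma$ deleted. For a set $S$, let $Q(S)$ be the number of its pairs lying inside a class of $\sigma$. For a packing $\tau$, put $Q(\tau)=\sum_{S\in\tau}Q(S)$, and let $J(\tau)$ be the number of top classes of $\sigma$ which are not classes of $\tau$. The key lemma says that a regular packing proper in $G_\sigma$ either shares few pairs with $\sigma$ or keeps nearly all its top classes.

\begin{lemma}\label{lem:key}
Let $g\in[\Delta n^\epsilon,n^{1-\epsilon}]$ be an integer and let $\sigma$ be $g$-regular. With probability at least $1-2e^{-g}$,
$$\sum_\tau\exp\big(\min\{Q(\tau)/a^2,J(\tau)\}\big)\le\exp(g\log^5n),$$
where the sum is over the $g$-regular packings that are proper in $G_\sigma$.
\end{lemma}

Consider sets $S$ of level between $0$ and $D$. Call $S$ \emph{old} if it lies inside a class of $\sigma$, \emph{new} if it meets every class of $\sigma$ in at most $0.9a$ vertices, and \emph{mixed} otherwise. There are at most $M=n(a+1)^D=n^{1+o(1)}$ old sets. Put $b=2e^{1/a^2}$, and define the \emph{weight} of $S$ as $2^{-\binom{|S|}2}b^{Q(S)}$. This is $e^{Q(S)/a^2}\in[1,e]$ times the probability that $S$ is independent in $G_\sigma$. The weight of a packing is the product of the weights of its classes.

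\begin{lemma}\label{lem:weights}
Let $U$ be a set of vertices and $n^{0.99}\le N\le n$.
\begin{itemize}
\item[(i)] The mixed sets have total weight at most $n^{0.2+o(1)}$.
\item[(ii)] If $|U|\le N$, the new subsets of $U$ of level $d$ have total weight at most $n^{o(1)}\nu_d(N/n)^{a-d}$. For those containing a given vertex, this bound may be divided by $N$.
\item[(iii)] If $|U|=N$, the packings by new subsets of $U$ with profile $m$ have total weight at most $e^{O(a^4)}Z_N(m)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) A mixed set is obtained from a class of $\sigma$ by adding $i\ge1$ vertices and removing at most $D+i$. It is independent with probability at most $2^{-0.9ai}$. The total weight is thus at most $eM\sum_{i\ge1}(n(a+1)2^{-0.9a})^i=n^{0.2+o(1)}$.

(ii) Let $u=a-d$ and $y=u/N$. Split $U$ according to the classes of $\sigma$, with uncovered vertices as singletons. The sum of $y^{|S|}b^{Q(S)}$, over all $S\subset U$ meeting each part in at most $0.9a$ vertices, factors over the parts. As $b^{0.45a}\le2n^{0.9}$, a part of size $c$ contributes
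$$\sum_{r\le0.9a}\binom cry^rb^{\binom r2}\le1+cy\sum_{1\le r\le0.9a}(ayb^{r/2})^{r-1}\le1+cy(1+n^{-0.08}).$$
The product is at most $2e^u$. The sum of $b^{Q(S)}$ over $|S|=u$ is therefore at most $2(eN/u)^u\le O(a)N^u/u!$. Prescribing a vertex replaces one factor by at most $2y$.

(iii) Let $\tau$ be a uniformly random packing in $U$ with profile $m$ and labelled classes. We must bound $\EE[b^{Q(\tau)}\indic\{\text{all classes are new}\}]$. Call a subset of a class of $\sigma$ a block if it lies in $U$ and has size between $2$ and $0.9a$. The variable is at most the sum of $\prod_Bb^{\binom{|B|}2}$ over all families of disjoint blocks $B$, each assigned to a class of $\tau$ containing it. Any $s$ given vertices fall in prescribed classes with probability at most $a^s/(N)_s\le(ea/N)^s$. There are at most $N^2a^r$ choices of a block of size $r$ and a label. The expectation is therefore at most
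$$\exp\Big(\sum_{2\le r\le0.9a}N^2(ea^2b^{r/2}/N)^r\Big).$$
The term $r=2$ is $O(a^4)$, the terms $3\le r\le30$ are $o(1)$, and each later term is at most $n^{2-0.08r}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Call the mixed sets \emph{exceptional}. In the tight situation, also call exceptional the new top sets that are disjoint from all top classes of $\sigma$. By Lemma~\ref{lem:weights}(ii), the latter have total weight at most $n^{o(1)}\nu_0(1-x^*)^a=n^{1-\omega+o(1)}$. So the exceptional sets have total weight $o(g)$. Except with probability $(o(g))^g/g!\le e^{-g}$, the graph $G_\sigma$ has no $g$ disjoint exceptional independent sets.

On this event, delete the exceptional classes from each $\tau$. There are $\exp(O(g\log^2n))$ possibilities for them. Their deletion lowers $Q/a^2$ by at most $g$ and does not change $J$. So it remains to count the reduced packings.

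Let $k$ be the profile of $\sigma$. Fix the profile $k'$ of a reduced packing, which satisfies (\ref{eq:reg}), and the profiles $l$ and $m=k'-l$ of its old and new classes. Then $J(\tau)=j:=k_0-l_0$, and the old classes contribute at most $|l|$ to $Q/a^2$. Let $T$ be the sum, over all packings with these profiles and no exceptional class, of the weight of the new part. We claim that
\begin{equation}\label{eq:claim}
Te^{\min(|l|,j)}\le\exp(g\log^4n).
\end{equation}
Summing over the $e^{O(\log^2n)}$ choices of $(k',l)$ and applying Markov's inequality then proves the lemma.

Suppose that (\ref{eq:claim}) fails along some sequence of choices of $n,g,\sigma,k',l$. Pass to a subsequence on which $l_d/\kappa\to\lambda_d\le\zeta_d$ for every $d$. By (\ref{eq:reg}), both $|l|/\kappa$ and $v(l)/n$ tend to $x=\sum\lambda_d$. Write $H$ for factors of size $\exp(O(g\log^2n))$. If $x<1$, Lemma~\ref{lem:weights}(iii), (\ref{eq:split}) and (\ref{eq:reg}) give
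\begin{equation}\label{eq:T}
T\le H\,\frac{M^{|l|}}{|l|!}\,\frac1{Z_n(l)}\prod_d\binom{k'_d}{l_d}.
\end{equation}
By Lemma~\ref{lem:partial}, there are four cases.

\medskip\noindent\emph{Case 1: $x=0$.} Here $(1-v(l)/n)^a=n^{o(1)}$, so $Z_n(l)\ge n^{(1+\theta-o(1))|l|}/\prod l_d!$. Using $\binom{k'_d}{l_d}\le n^{l_d}/l_d!$ in (\ref{eq:T}),
$$Te^{|l|}\le H\,\frac{(n^{1-\theta+o(1)})^{|l|}}{|l|!}\le H\exp(n^{1-\theta+o(1)})\le He^g.$$

\medskip\noindent\emph{Case 2: $0<x<1$ and $\phi(\lambda)>0$.} By (\ref{eq:nu}), $\log Z_n(l)\ge n\phi(\lambda)/\gamma-o(n)$. The other factors in (\ref{eq:T}), and $e^{|l|}$, are $e^{o(n)}$. Hence $Te^{|l|}\le1$.

\medskip\noindent\emph{Case 3: the situation is tight and $\lambda=(\zeta_0,0,\dots)$.} Let $i=m_0$ and $q=|l|-l_0$. Then $i,j,q=o(\kappa)$. We choose the packing in four steps.

First, there are at most $n^j/j!$ choices for the old top classes. Second, each new top class avoids these. As it is not exceptional, it contains one of the $aj$ vertices of the other top classes of $\sigma$. By Lemma~\ref{lem:weights}(ii), the $i$ new top classes contribute at most
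$$(jn^{-\omega+o(1)})^i/i!\le e^jn^{-(\omega-o(1))i}.$$
Third, there are at most $M^q/q!$ choices for the other old classes.

Let $l'=(k'_0,l_1,l_2,\dots)$ be the profile chosen so far. For $1\le d\le D$ we have $\nu_d(1-x^*)^a\ge n^{2-\omega-o(1)}$, so
$$Z_n(l')\ge z_{k'_0}\,n^{(2-\omega-o(1))q}\Big/\prod_{d\ge1}l_d!.$$
Fourth, by Lemma~\ref{lem:weights}(iii) and (\ref{eq:split}), the remaining new classes contribute at most $Hn^{(\omega-1+o(1))q}/z_{k'_0}$.

Put $r=k^*+g-k'_0\ge0$. By (\ref{eq:omega}), $z_{k^*+g}\ge n^{-g}$ and $1/z_{k'_0}\le Hn^{-(\omega-o(1))r}$. Moreover $r+i=k^*+g-l_0\ge j$. Multiplying the four contributions,
$$Te^j\le H\,\frac{(n^{1-\omega+o(1)})^j}{j!}\,\frac{(n^{\omega+o(1)})^q}{q!}\le H\exp(\Delta n^{o(1)})\le He^g,$$
where we used $\theta\le\omega\le1-\theta$.

\medskip\noindent\emph{Case 4: $x=1$.} Let $N=n-v(l)=o(n)$. The old classes are determined by the $N$ vertices that they do not cover, and $j\le N$. If $N\le ga^2$, crude counting gives $Te^j\le\exp(O(N\log n))$, which suffices.

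Otherwise $0\le N-v(m)\le(a+1)g=o(N)$, so $|m|\sim N/a$. Distinct old classes lie in distinct classes of $\sigma$, so $|m|+O(g)$ classes of $\sigma$ contain no old class. These account for $(1-o(1))N$ of the $N$ vertices. We specify the old classes by listing these $o(N)$ classes and the other $o(N)$ vertices. This leaves $\exp(o(N\log(n/N)))$ choices.

If $N\ge n^{0.99}$, then by Lemma~\ref{lem:weights}(ii) and (\ref{eq:nu}), the logarithm of the total weight of the new part is at most
$$-v(m)\log(n/N)+(1+o(1))\log n\sum_d(2+d)m_d.$$
Jensen's inequality and (\ref{eq:reg}) give $\sum dm_d\le|m|(\log(n/N)+O(1))$. As $|m|\log n\sim N/\gamma$, the display is at most $-(1-1/\gamma-o(1))N\log(n/N)$. If $N<n^{0.99}$, Lemma~\ref{lem:weights}(ii) with $n^{0.99}$ in place of $N$ bounds the same logarithm by $-(0.01-o(1))N\log n$. In both cases $Te^j\le Te^N\le1$, since $n/N\to\infty$.

\medskip
In each case (\ref{eq:claim}) holds for large $n$, a contradiction.
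\end{proof}

\subsection{Proof: iteration}

Put $K=\Delta n^{2\epsilon}$. Call an event \emph{negligible} if its probability is at most $n^{O(1)}e^{-K}$.

\medskip\noindent\emph{Step 1: the event $\chi\le\kappa+a^2$ is not negligible.} Let $k_d=\lfloor\hat k_d\rfloor$ and $g=\lceil\Delta n^\epsilon\rceil$. We have $I(k)\le a$ and $n-v(k)\le a^2$. By Lemma~\ref{lem:opt}, packings with profile $k$ are $g$-regular, and $\log Z_n(k)\ge-O(\log^3n)$. Let $Y(G)$ count those that are proper in $G$. Conditioned on $\sigma$ being proper, $G$ has the law of $G_\sigma$. Summing over $\sigma$ with profile $k$ and using Lemma~\ref{lem:key},
$$\PP[Y>0]=\sum_\sigma\PP[\sigma\text{ proper}]\,\EE\frac1{Y(G_\sigma)}\ge\frac{Z_n(k)}2\,e^{-g\log^5n}\ge e^{-o(K)}.$$
If $Y>0$, giving each uncovered vertex its own colour shows that $\chi\le\kappa+a^2$.

Call $L$ \emph{admissible} if the event $\chi>\kappa+L$ is negligible. If $|\chi-\EE\chi|\ge s$ is negligible, then Step 1 forces $\EE\chi\le\kappa+a^2+s$, so $a^2+2s$ is admissible. By Example~\ref{ex:ss}, $L_0=3\sqrt{nK}$ is admissible.

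\medskip\noindent\emph{Step 2: if $L\in[K,n^{1-2\epsilon}]$ is admissible, then Proposition~\ref{prop:overlap} applies to $\chi$ with $V=Ln^{2\epsilon}$ and $p\le n^{O(1)}e^{-K}$.} We use the certificates of Example~\ref{ex:cert}. Put
$$g=L\log^6n,\qquad g'=\lceil g\log^3n\rceil,\qquad t_0=Ln^{\epsilon-1}.$$
Fix $t$; all bounds below are uniform in $t$. By Lemma~\ref{lem:regular}, outside a negligible event the chosen colourings of $G$ and $G^t$ contain $g$-regular packings $\sigma$ and $\tau$, each accounting for all but $g$ pairs of its certificate. For $t\le t_0$ we only use $|C(G)|\le na+g$.

Let $t>t_0$. Fix a $g$-regular $\sigma$, with $k_0$ top classes, and condition on the event that it is proper in $G$. Deleting from $G^t$ the edges inside classes of $\sigma$ gives a graph with the law of $G_\sigma$. By Lemma~\ref{lem:key} applied with $g'$, except with probability $2e^{-g'}$, every $g$-regular $\tau$ proper in $G^t$ satisfies
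$$\min\{Q(\tau)/a^2,J(\tau)\}\le g'\log^5n.$$
On the other hand, the top classes of $\sigma$ independently contain an edge of $G^t$ with probability at least $t/2$ each. Since $k_0\sim\zeta_0n/a$, we have $k_0t\ge Ln^{\epsilon-o(1)}$. By Chernoff's inequality, except with probability $e^{-g'}$, more than $g'\log^5n$ of them contain an edge. None of these is a class of $\tau$. Hence $J(\tau)>g'\log^5n$, and so $Q(\tau)\le a^2g'\log^5n$.

By (\ref{eq:reg}), the sum of $\PP[\sigma\text{ proper}]$ over all $g$-regular $\sigma$ is at most $\exp(O(g\log^2n))=e^{o(g')}$. A union bound over $\sigma$ shows that, outside a negligible event,
$$|C(G)\cap C(G^t)|\le a^2g'\log^5n+2g.$$
The bounds for the two ranges of $t$ integrate to at most $t_0(na+g)+a^2g'\log^5n+2g\le V$. Overlaps never exceed $n^2$, so $p\le n^{O(1)}e^{-K}$.

\medskip\noindent\emph{Step 3: conclusion.} With $L$ and $V$ as in Step 2, take $s=\lceil2\sqrt{KV}\rceil\le V$ in Proposition~\ref{prop:overlap}. The event $|\chi-\EE\chi|\ge3\sqrt{KV}$ is negligible, so $a^2+6\sqrt{KV}$ is admissible. Therefore so is the larger number
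$$L'=\sqrt{L\cdot Kn^{4\epsilon}},$$
which again lies in $[K,n^{1-2\epsilon}]$. Starting from $L_0$, a number of iterations depending only on $\epsilon$ shows that $Kn^{5\epsilon}$ is admissible.

We apply Step 2 once more, with $V=\Delta n^{9\epsilon}$. This gives $\Var\chi\le V+1$ and, for real $4\le s\le\Delta$,
$$\PP[\,|\chi-\EE\chi|\ge s]\le e^{-K/2}+2e^{-s^2/(16V)}\le3\exp\left(-\frac{s^2}{\Delta n^{10\epsilon}}\right).$$
For $s<4$ the last bound exceeds $1$. This proves Theorem~\ref{thm:main}. Comment (iii) follows from the admissibility of $Kn^{5\epsilon}$ and Lemma~\ref{lem:regular}, since a $g$-regular packing has at least $\kappa-g$ classes.

\section{Conclusion}

The fluctuations of the chromatic number of $G(n,1/2)$ are, for every $n$, at most those predicted by the Zigzag Conjecture. For most $n$ they are therefore polynomially smaller than the bound given by bounded differences. The matching lower bound for all $n$ is not addressed here. It seems to require a version of Lemma~\ref{lem:key} conditional on the independent sets of the two largest sizes.

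\end{document}
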